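# Trading Spare Cells for Energy in Unreliable Memories for Quantized Kalman Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kalman filter can save energy by keeping its state in memory cells whose flip probability decays exponentially with the energy supplied. With $B$ bits per state component and one cell per bit, water-filling spends an energy $e_{\rm wf}$ of order $B^2$. This paper asks how much energy $r$ spare cells can save. The dimension is fixed, $B\to\infty$, encoding and decoding are reliable, and only the energy of the cells is counted. We show that the least energy keeping the memory noise below the quantization noise is $\Theta(B^2/(r+1)+B)$. Hence a number of spare cells independent of $B$ divides the energy by any prescribed constant. Linear codes cannot do this: when $r/\log_2B$ tends to a limit in $(t,t+1)$ for an integer $t\ge0$, their least energy is $(2/(t+2)+o(1))e_{\rm wf}$. Finally, for a nondegenerate Gaussian model at a fixed horizon, and $r$ above a model-dependent constant, $\Theta(B^2/(r+1)+B)$ is also the least energy with which any recursive estimator comes within $4^{-B}$ of the Kalman mean squared error. The linear schemes are explicit, whereas the nonlinear ones are only shown to exist.

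## I. Introduction

Memory accounts for much of the energy used by an embedded Kalman filter. Lowering the supply of a memory cell saves energy but makes the stored bit less reliable. Kern, Dupraz, Aïssa-El-Bey, Varshney and Leduc-Primeau [1] studied this trade-off for a fixed-point filter in which a cell supplied with energy $e$ flips with probability $\exp(-ae)$. Building on [2], they optimized both the number of bits and the energy of each bit position. Their solution is a water-filling allocation, in which energy grows linearly with bit position. Such allocations go back to weighted pulse-code modulation [3].

In [1], once the word is long enough for the target accuracy, additional cells slightly increase the energy, because they can only hold less significant digits. An additional cell could instead be used to change the representation of the whole state. We therefore ask: *what is the least memory energy when $r$ cells beyond those needed for quantization may be used in any way?*

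The two ends of this trade-off have been studied. Without redundancy, optimality of the natural binary labeling for uniform data and equally reliable bits is classical [4], and other labelings for unreliable memories were considered in [5], [6]. With redundancy proportional to the word length $B$, ordinary channel codes give exponentially small distortion at a constant flip probability [7], and hence energy $O(B)$. Between these ends, several hardware designs combine parity checks with reduced supply or refresh power [8]–[10]. To our knowledge, neither the optimal order of the energy nor its optimal value over linear codes has been determined there.

The closest coding results concern unequal error protection [11]–[13]. The multilevel Gilbert–Varshamov bound of [13], like a BCH code, spends order $\log B$ redundant bits per error when the number of errors is fixed. We remove this logarithm, and show that linear codes cannot. Our construction uses the fragmentation lemma of Naor and Tao [14], which develops the random partitions of [15], [16]. A related ball-carving argument was used in [17] to disconnect the hypercube, and grouping codewords inside Hamming balls also appears in [13]. Our general lower bound uses Harper's edge-isoperimetric inequality [18].

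The contributions are the following. They hold in fixed dimension as $B\to\infty$ and, as in [1], count only the energy of the cells.

1. The least energy needed to store the quantized state, with memory noise below the quantization noise, is $\Theta(B^2/(r+1)+B)$. A single energy level attains this order. Water-filling is optimal to first order with no spare cell, and is no longer so with one.
2. For linear codes with $r=O(\log B)$, we find the exact leading term, except when $r$ stays within a bounded distance of a positive multiple of $\log_2B$. The ratio to water-filling takes the successive values $1,\frac23,\frac12,\frac25,\dots$
3. The order in item 1 is also optimal among all recursive estimators, including nonlinear ones. This holds for a nondegenerate Gaussian model at a fixed horizon, once $r$ exceeds a constant.

Section II describes the model. Section III analyzes the errors caused by the memory. Section IV states and treats three optimization problems. Section V applies the results to the tracking problem of [1].

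## II. System Model

Logarithms are in base 2, and $\|\cdot\|$ is the maximum norm. Binary vectors are identified with their supports, and $\oplus$ is addition modulo 2.

### A. Kalman filter

The state $x_k\in\mathbb R^c$ and the measurements $y_k$ satisfy
$$x_{k+1}=Fx_k+u_k,\qquad y_k=Hx_k+v_k .$$
The vectors $x_0,u_k,v_k$ are independent, centered and Gaussian. The noise covariances are $Q$ and $R$, with $R$ nonsingular. The Kalman estimate $\hat x_k=\mathbb E[x_k\mid y_1,\dots,y_k]$ obeys
$$\hat x_k=D_k\hat x_{k-1}+K_ky_k,\qquad D_k=(I-K_kH)F,\qquad \hat x_0=0,$$
where $K_k$ is the Kalman gain. As in [1], performance is measured at a fixed step $N$. We call the model *nondegenerate* if $\operatorname{Cov}(\hat x_N\mid y_N)$ is nonsingular, so that all $c$ directions need to be remembered.

### B. Quantized storage in an unreliable memory

The memory has $n$ cells. A stored word $\xi\in\{0,1\}^n$ is read as $\xi\oplus Z$, where the bits of $Z$ are independent and
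$$\Pr(Z_i=1)=p_i=\exp(-ae_i),\qquad e_i\ge e_{\rm thres}\ge(\ln2)/a .$$
The last inequality ensures $p_i\le1/2$. The parameters $c$, $a$ and $e_{\rm thres}$ are fixed. We normalize the energies by setting
$$w_i=\frac{ae_i}{\ln4},\qquad w(z)=\sum_{i\in z}w_i,\qquad W=\sum_{i=1}^nw_i .$$
Thus $p_i=4^{-w_i}$ and $w_i\ge1/2$. The total energy is $e_{\rm tot}=W(\ln4)/a$.

A quantized state is a point of $\mathcal Q_B=\{0,\dots,2^B-1\}^c$. A *storage scheme* consists of the energies, an encoder $f:\mathcal Q_B\to\{0,1\}^n$, and a decoder $g:\{0,1\}^n\to\mathbb R^c$. Its memory noise is
$$\sigma^2=\max_{q\in\mathcal Q_B}\mathbb E\,\|g(f(q)\oplus Z)-q\|^2 .$$
All the decoders that we construct take values in $\mathcal Q_B$.

### C. Implementation of the filter

An *$n$-cell estimator* keeps nothing between steps except its memory word. Starting from $\xi_0=0$, it computes
$$\xi_k=\phi_k(\xi_{k-1}\oplus Z^{(k-1)},y_k),\qquad \tilde x_k=\psi_k(\xi_{k-1}\oplus Z^{(k-1)},y_k,Z^{(k)}).$$
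The maps $\phi_k,\psi_k$ are arbitrary measurable functions. The $Z^{(k)}$ are independent copies of $Z$, independent of the signal. The last argument of $\psi_k$ allows the output to be read back from memory, as in [1]. By orthogonality,
$$\mathbb E\|\tilde x_N-x_N\|_2^2=\mathbb E\|\hat x_N-x_N\|_2^2+\mathbb E\|\tilde x_N-\hat x_N\|_2^2 .$$
We call the last term the *excess error*.

## III. Error Analysis

We first relate the weight of a flip pattern to the error it may cause. We then construct a code whose error grows gradually with the number of flips, and propagate the storage error through the filter.

### A. Errors that can be tolerated

**Lemma 1.** *Consider an encoder and decoder with $n=O(B)$ cells, and nominal weights $\bar w_i\ge0$. Suppose that decoding is exact without flips, and that every pattern $z$ causes an error of at most $6\cdot2^{\bar w(z)}$. Then, for large $B$, the choice $w_i=\bar w_i+3\log B$ gives*
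$$\sigma^2\le B^{-4},\qquad W=\sum_i\bar w_i+O(B\log B).$$

*Proof.* Since $\Pr(Z=z)\le4^{-w(z)}$,
$$\sigma^2\le36\sum_{z\ne0}B^{-6|z|}=36\big((1+B^{-6})^n-1\big)=O(B^{-5}).\qquad\blacksquare$$

For the ordinary binary representation, give the digit of value $2^b$ the nominal weight $b$. This is the water-filling profile of [1], [2]. It has $W\sim cB^2/2$, so its energy is asymptotic to
$$e_{\rm wf}=\frac{\ln2}{a}\,cB^2 .$$
Giving every digit the nominal weight $B$ yields a single-level allocation with energy $(2+o(1))e_{\rm wf}$.

### B. Confusable words

Let $\rho\ge0$ be an integer. We call $\mathcal C\subseteq\{0,1\}^n$ a *separated code of redundancy $\rho$* if $|\mathcal C|\ge2^{n-\rho}$ and there are a decoder $g$ and values $\mu(\xi)\in\mathbb R^c$ such that, for all $\xi\ne\xi'$ in $\mathcal C$,
$$\|\mu(\xi)-\mu(\xi')\|\ge1,\qquad \mathbb E\|g(\xi\oplus Z)-\mu(\xi)\|^2\le\tfrac1{12}.$$
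A storage scheme with $\sigma^2\le1/12$ has an injective encoder, because $f(q)=f(q')$ implies $\|q-q'\|\le2/\sqrt{12}<1$. Its image is therefore a separated code of redundancy $n-cB$.

**Lemma 2.** *In a separated code of redundancy $\rho$, suppose that $\xi\oplus z=\xi'\oplus z'$ with $w(z),w(z')\le\lambda$. Then*
$$\|\mu(\xi)-\mu(\xi')\|\le2^{\lambda+\rho/2}.$$

*Proof.* Let $\pi_0=\Pr(Z=0)$, which is the largest probability of any pattern. The sets $\{\eta:\|g(\eta)-\mu(\xi)\|<1/2\}$, for $\xi\in\mathcal C$, are disjoint. By Markov's inequality, each contains the corresponding word $\xi\oplus Z$ with probability at least $2/3$. Each thus has at least $2/(3\pi_0)$ elements, which gives $\pi_0\ge\frac23\,2^{-\rho}$.

Since $\Pr(Z=z)\ge\pi_04^{-\lambda}$, we obtain
$$\|g(\xi\oplus z)-\mu(\xi)\|^2\le\frac{4^\lambda}{12\pi_0}\le\frac{2^\rho4^\lambda}{8}.$$
The same bound holds for $\xi'$ and $z'$. The triangle inequality concludes the proof. $\blacksquare$

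### C. A code with gradual error growth

Let $V(s)$ be the volume of a Hamming ball of radius $s$ in $\{0,1\}^n$. For integers $0\le s\le n$ and $d\ge0$,
$$\log V(s)\le2\sqrt{sn},\qquad \frac{V(s+d)}{V(s)}\le\Big(\frac{n+1}{s+1}\Big)^d. \tag{1}$$
The first bound follows from $V(s)\le(3n/s)^s$ and $\log(3x)\le2\sqrt x$. The second follows by iterating $\binom n{s+1}\le\frac{n-s}{s+1}V(s)$.

The *$d$-components* of a set of words are its connected components when words at Hamming distance at most $d$ are joined. The next lemma is the fragmentation argument of [14, Lemma 2.1], specialized to the cube.

**Lemma 3.** *There is a random set $A\subseteq\{0,1\}^n$ that contains each word with probability $V(s)/V(s+d)$, and whose $d$-components have at most $V(s)$ elements.*

*Proof.* Order the cube uniformly at random. Let $\gamma(\xi)$ be the first word within distance $s+d$ of $\xi$. Put $\xi$ in $A$ if $\gamma(\xi)$ is within distance $s$ of $\xi$. This event has the stated probability.

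If $\xi,\xi'\in A$ are at distance at most $d$, then $\gamma(\xi)$ and $\gamma(\xi')$ both lie within distance $s+d$ of both words. Neither can precede the other, so they coincide. Each component therefore lies in one ball of radius $s$. $\blacksquare$

We also use the Hilbert ordering of $\mathcal Q_B$ [19]. In this ordering, consecutive points are adjacent, and each aligned block of $2^{cj}$ points fills a cube of side $2^j$. For real $0\le\lambda\le B$, an interval of at most $2^{c\lambda}$ points meets at most two consecutive blocks with $j=\lceil\lambda\rceil$. Hence
$$\text{an interval of at most }2^{c\lambda}\text{ points has diameter at most }4\cdot2^\lambda. \tag{2}$$

**Proposition 1.** *Let $29\le r\le B/4$, $T=\lfloor r/29\rfloor$ and $n=cB+r$. There are an encoder and a decoder for which any $\ell$ flips cause an error of at most $4\cdot2^{\ell B/T}$. For large $B$, they achieve $\sigma^2\le B^{-4}$ whenever all cells have a common weight*
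$$w\ge B/T+9\log(n/T). \tag{3}$$

*Proof.* We select the codewords, label them, and then bound the noise.

*Selection.* For each $j\ge1$ with $2^{j-1}\le T$, let $d_j=2\lfloor2^{1-j}T\rfloor$. Let $s_j$ be the largest integer with $\log V(s_j)\le cB2^{-j}$. By (1), $s_j+1>(cB)^24^{-j}/(4n)$. Since $n(n+1)\le2(cB)^2$, the second part of (1) gives
$$\sum_j\log\frac{V(s_j+d_j)}{V(s_j)}\le\sum_{j\ge1}4T\,2^{-j}(2j+3)=28T .$$
Set also $t_0=\lfloor T^2/(8n)\rfloor$, so that $\log V(2t_0)\le T$.

Intersect independent sets from Lemma 3, one for each pair $(s_j,d_j)$ and one for $(0,2t_0)$. The expected size of the intersection is at least $2^{n-29T}\ge2^{cB}$. Hence there is a code $\mathcal C$ of size exactly $2^{cB}$, with minimum distance greater than $2t_0$, whose $d_j$-components have at most $2^{cB2^{-j}}$ elements.

*Labeling.* The $d_j$ are nonincreasing, so the partitions into components are nested. List $\mathcal C$ so that every component is an interval, and match this list with the Hilbert ordering. Decode to the label of a nearest codeword.

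After $\ell$ flips, the decoded codeword is within distance $2\ell$ of the stored one. Decoding is therefore exact if $\ell\le t_0$. If $1\le\ell\le T$, choose $j$ with $2^{-j}T<\ell\le2^{1-j}T$. The two codewords lie in one $d_j$-component, so (2) bounds the error by $4\cdot2^{B2^{-j}}\le4\cdot2^{\ell B/T}$. If $\ell>T$, the trivial bound $2^B$ suffices.

*Noise.* For $\ell>t_0$ we have $3n/\ell\le24(n/T)^2\le(n/T)^3$. Using (3),
$$\sigma^2\le16\sum_{\ell>t_0}\Big(\frac{3n}{\ell}\,4^{B/T-w}\Big)^\ell\le32\,(T/n)^{15(t_0+1)} .$$
If $T\le n^{2/3}$, this is at most $32n^{-5}$. Otherwise $t_0+1>n^{1/3}/8$, and it is at most $32\cdot2^{-n^{1/3}}$. Both bounds are below $B^{-4}$ for large $B$. $\blacksquare$

For fixed $r$ and large $B$, we have $t_0=0$, so the code is not required to correct even one flip. It saves energy by limiting how far a few flips can move the stored value.

### D. Total error of the filter

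**Proposition 2.** *There is an integer $\beta\ge0$, depending only on the model and $N$, with the following property for large $B$. Let $B'=B+\beta$. Any storage scheme for $\mathcal Q_{B'}$ with decoder values in $\mathcal Q_{B'}$ and $\sigma^2\le(B')^{-4}$ yields an estimator with the same cells and energies, and with excess error at most $4^{-B}$.*

*Proof.* Choose $2^{B'}$ quantization levels in $[-B',B']$, including the endpoints, whose arctangents are equally spaced. The spacing is at most $\Delta=4\cdot2^{-B'}$. Since $\tan'=1+\tan^2$, each $s\in[-B',B']$ is within $\Delta(1+s^2)$ of a level. Moreover, adjacent levels differ by at most $\Delta(1+B'^2)$.

Set $\tilde x_0=0$. At step $k$, compute $s_k=D_k\tilde x_{k-1}+K_ky_k$ and clip each coordinate to $[-B',B']$. Store the indices of the nearest levels. Let $\tilde x_k$ be the vector of levels read back.

Write $\delta_k=(\mathbb E\|\tilde x_k-\hat x_k\|_2^2)^{1/2}$, and let $\Pi$ denote clipping. We bound three contributions in this norm.

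- Clipping is 1-Lipschitz and $\hat x_k$ has Gaussian tails. Thus $\Pi s_k-\hat x_k$ has norm at most $\|D_k\|_2\delta_{k-1}+O(\Delta)$.
- In each coordinate, $(\Pi s_k)^2\le\hat x_k^2+2B'|s_k-\hat x_k|$. The quantization error therefore has norm at most $2B'\Delta\|D_k\|_2\delta_{k-1}+O(\Delta)$.
- The bound on $\sigma^2$ holds for every stored value. The memory error thus has norm at most $\sqrt c\,\Delta(1+B'^2)\sigma=O(\Delta)$.

It follows that
$$\delta_k\le(1+2B'\Delta)\|D_k\|_2\,\delta_{k-1}+O(\Delta).$$
Hence $\delta_N\le C2^{-B'}$, where $C\ge1$ depends only on the model and $N$. Take $\beta=\lceil\log C\rceil$. $\blacksquare$

This argument does not assume that the memory error is centered or independent of the state.

## IV. Energy Optimization

We minimize the energy first over all storage schemes, then over linear codes, and finally over all recursive estimators. In each case $r$ counts the spare cells for the entire state vector.

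### A. Optimization across all codes

We require the memory noise to be at most $1/12$, the usual variance of the quantization noise:
$$e^*(B,r)=\inf e_{\rm tot}\quad\text{s.t.}\quad n\le cB+r,\quad\sigma^2\le\tfrac1{12}. \tag{Problem 1}$$

**Theorem 1.** *As $B\to\infty$, the following statements hold.*

*(a) Uniformly in $r\ge0$,*
$$e^*(B,r)=\Theta\Big(\frac{B^2}{r+1}+B\Big).$$

*(b) If $0\le r=o(B)$, then*
$$\frac{2/3-o(1)}{r+1}\le\frac{e^*(B,r)}{e_{\rm wf}}\le\frac{116+o(1)}{r+1}.$$

*(c) We have $e^*(B,0)/e_{\rm wf}\to1$, whereas $\limsup e^*(B,1)/e_{\rm wf}<1$.*

*The upper bounds in (a) and (b) are attained with a single energy level.*

*Proof.* Appendix A shows that every separated code of redundancy $\rho$ satisfies
$$W\ge\frac{n^2}{3c(\rho+1)}-\kappa n,\qquad\kappa=2+\log(2c). \tag{4}$$
Combining this with $W\ge n/2$ gives
$$W\ge\max\Big\{\frac n2,\ \frac{n^2}{3c(1+2\kappa)(\rho+1)}\Big\}. \tag{5}$$
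A feasible scheme has $n\ge cB$ and $\rho\le r$. The lower bounds in (a) and (b) follow from (5) and (4), respectively.

For $r<29$, the single-level allocation of Section III-A proves the upper bounds. For $29\le r\le B/4$, Proposition 1 gives
$$W\le n\big(B/T+9\log(n/T)\big)+O(B),$$
where the last term accounts for $e_{\rm thres}$. This is $O(B^2/r)$. When $r=o(B)$, it is $(1+o(1))cB^2/T$. The ratio to water-filling is then $(2+o(1))/T$, and $T\ge(r+1)/58$. For $r>B/4$, use only $\lfloor B/4\rfloor$ spare cells.

When $r=0$, the code is the whole cube, which is linear. The first claim of (c) is thus the case $t=0$ of Theorem 2 below. The second claim is proved in Appendix B. $\blacksquare$

### B. Optimization with parity checks

We now require the set of stored words to be a linear code. The labeling and the decoder remain arbitrary:
$$e^*_{\rm lin}(B,r)=\inf e_{\rm tot}\quad\text{s.t.}\quad n\le cB+r,\quad\sigma^2\le\tfrac1{12},\quad f(\mathcal Q_B)\text{ is a subspace of }\mathbb F_2^n. \tag{Problem 2}$$

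**Theorem 2.** *Fix an integer $t\ge0$, let $r=r(B)\ge0$, and let $B\to\infty$.*

*(a) If $(t+1)\log B-r\to+\infty$, then*
$$e^*_{\rm lin}(B,r)\ge\Big(\frac2{t+2}-o(1)\Big)e_{\rm wf}.$$

*(b) If $t=0$ or $r\ge t\lceil\log(2cB)\rceil+1$, then an explicit linear scheme, decodable in time polynomial in $B$, has $\sigma^2\le B^{-4}$ and energy*
$$\Big(\frac2{t+2}+o(1)\Big)e_{\rm wf}.$$

*Proof.* Part (a) is proved in Appendix C. For $t=0$, part (b) is water-filling.

Let $t\ge1$ and $h=B/(t+2)$. Leave the digits at positions $b<h$ uncoded. Encode the remaining digits of all components together, using a systematic shortened extended BCH code. The extended BCH code of length $2^m$ has minimum distance at least $2t+2$ with at most $tm+1$ parity checks [20]. For large $B$, it suffices to take $m=\lceil\log(2cB)\rceil$.

Give each parity cell the nominal weight $h$, and give a digit at position $b$ the nominal weight
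$$\bar w_b=\begin{cases}b,&b<h,\\ h,&h\le b\le(t+1)h,\\ b-th,&b>(t+1)h.\end{cases} \tag{6}$$
The decoder examines the patterns of at most $t+1$ coded cells that have the observed syndrome. It removes one of least nominal weight, say $z'$. If there is none, it makes no correction.

Let $z$ be the true pattern on the coded cells. We claim that a wrong coded digit at position $b$ forces $\bar w(z)\ge b$. If $|z|\ge t+2$, then $\bar w(z)\ge B>b$. Otherwise $z$ is a candidate, so $\bar w(z')\le\bar w(z)$. Since $z\oplus z'$ is a nonzero codeword, both patterns have exactly $t+1$ cells. The one containing the wrong digit has weight at least $(b-th)+th=b$. This proves the claim.

A wrong uncoded digit at position $b$ also contributes weight $b$. Summing the values of the wrong digits shows that Lemma 1 applies. Finally,
$$W=c\Big(\frac{h^2}2+th^2+\frac{3h^2}2\Big)+O(B\log B)=\frac{cB^2}{t+2}+O(B\log B).\qquad\blacksquare$$

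The allocation (6) is a water-filling ramp interrupted by a plateau. Part (a) with $t=0$ shows that a bounded number of parity checks saves nothing to first order. By Theorem 1, a bounded number of cells used nonlinearly can save any prescribed constant factor.

### C. Optimization across all recursive estimators

An estimator need not store a quantized Kalman estimate, and it need only be accurate on average. We therefore optimize over all the estimators of Section II-C:
$$e^*_{\rm KF}(B,r)=\inf e_{\rm tot}\quad\text{s.t.}\quad n\le cB+r,\quad\mathbb E\|\tilde x_N-\hat x_N\|_2^2\le4^{-B}. \tag{Problem 3}$$

**Theorem 3.** *Fix a horizon $N$ and a nondegenerate model. There is an integer $r_0\ge0$, depending only on these, such that Problem 3 is infeasible for $r<-r_0$. As $B\to\infty$, uniformly in $r\ge r_0$,*
$$e^*_{\rm KF}(B,r)=\Theta\Big(\frac{B^2}{r+1}+B\Big).$$
*If $r_0\le r=o(B)$, then*
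$$\frac{2/3-o(1)}{r+r_0+1}\le\frac{e^*_{\rm KF}(B,r)}{e_{\rm wf}}\le\frac{116+o(1)}{r-r_0+1}.$$

*Proof.* Take $r_0\ge c\beta$. The schemes used for Theorem 1(a) and (b) satisfy the hypotheses of Proposition 2. Applying them with word length $B+\beta$ and $r-r_0$ spare cells gives the upper bounds.

For the lower bounds, we extract a separated code from a feasible estimator. By Jensen's inequality, averaging $\psi_N$ over $Z^{(N)}$ does not increase the excess error, so we drop that argument. Fix a value $y$ of $y_N$ for which the conditional excess error is at most $4^{-B}$, and condition on it. Then $\hat x_N$ has a Gaussian density bounded by a constant $M$ independent of $y$. The pattern $Z=Z^{(N-1)}$ remains independent of $(\xi_{N-1},\hat x_N)$.

Set $g=\psi_N(\cdot,y)$ and
$$\mu(\xi)=\mathbb E\,g(\xi\oplus Z),\qquad \nu(\xi)=\mathbb E\|g(\xi\oplus Z)-\mu(\xi)\|_2^2 .$$
The bias–variance decomposition gives
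$$\mathbb E\big[\|\hat x_N-\mu(\xi_{N-1})\|_2^2+\nu(\xi_{N-1})\big]\le4^{-B}.$$
With probability at least $1/2$, both terms are therefore at most $2\cdot4^{-B}$.

Among the words with $\nu(\xi)\le2\cdot4^{-B}$, choose a maximal set $\mathcal C$ whose values $\mu(\xi)$ are at pairwise distance at least $5\cdot2^{-B}$. With probability at least $1/2$, the vector $\hat x_N$ lies within $7\cdot2^{-B}$ of $\mu(\mathcal C)$. Hence
$$|\mathcal C|\,M\,(14\cdot2^{-B})^c\ge\tfrac12 .$$
After increasing $r_0$ if necessary, $|\mathcal C|\ge2^{cB-r_0}$. In particular $n\ge cB-r_0$, which proves the infeasibility claim.

Divide $g$ and $\mu$ by $5\cdot2^{-B}$. Since $2/25<1/12$, the set $\mathcal C$ becomes a separated code of redundancy $n-cB+r_0\le r+r_0$. The lower bounds follow from (4) and (5). $\blacksquare$

## V. Application to a Tracking Problem

Consider the position and velocity model of [1], started at $x_0=0$:
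$$F=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad H=\begin{bmatrix}1&0\end{bmatrix},\qquad Q=\sigma_x^2I,\qquad R=\sigma_y^2,$$
with $\sigma_x,\sigma_y>0$. We check that it is nondegenerate for every $N\ge3$.

The covariances of $\hat x_{N-1}$ with $y_1$ and $y_2$ are $\sigma_x^2F^{N-3}(1,0)^\top$ and $\sigma_x^2F^{N-3}(3,1)^\top$. These vectors are linearly independent, so $\operatorname{Cov}(\hat x_{N-1})$ is nonsingular. It remains nonsingular after conditioning on $y_N$, which equals $HF\hat x_{N-1}$ plus an independent innovation of positive variance. Finally, $D_N$ is invertible because $F$ and $R$ are. Theorem 3 therefore applies.

For an excess error $\varepsilon=4^{-B}$, water-filling spends asymptotically $\frac{\ln2}{2a}\log^2(1/\varepsilon)$. Proposition 2 turns the schemes of Section IV into filters with the following energies.

| Storage scheme | Spare cells | Energy relative to $e_{\rm wf}$ |
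|---|---|---|
| Binary digits with water-filling | $O(1)$ | $1+o(1)$ |
| Extended Hamming code with (6) | $\log B+O(1)$ | $2/3+o(1)$ |
| Extended two-error BCH code with (6) | $2\log B+O(1)$ | $1/2+o(1)$ |
| Code of Proposition 1 | $r\to\infty$, $r=o(B)$ | at most $(58+o(1))/r$ |

These values are limits and should not be read as predictions for short words. The construction of Proposition 1 has large constants and uses tables of size exponential in $B$. The linear schemes are the natural candidates for implementation.

## VI. Conclusion

We determined the order of the least energy needed to store a quantized state with any number of spare cells. We also showed that no recursive estimator improves on this order for a nondegenerate Gaussian model at a fixed horizon. For linear codes with logarithmic redundancy, we found the exact leading term away from its jumps, together with an allocation that attains it.

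The sharp constant for unrestricted codes remains open. We also do not know whether the optimal order can be attained with encoding and decoding in time polynomial in $B$.

## Appendix

### A. Proof of the lower bound (4)

We use the edge-isoperimetric inequality [18]: a nonempty set $A\subseteq\{0,1\}^j$ spans at most $\frac12|A|\log|A|$ edges of the cube.

Let $A^+$ be the set of words within distance one of $A$. The number of edges meeting $A$ equals $j|A|$ minus the number spanned by $A$. All these edges are spanned by $A^+$, so
$$2j|A|\le|A|\log|A|+|A^+|\log|A^+| .$$
If $j\ge1$ and $|A^+|\le2^{2j/3}$, then $|A|<|A^+|$, and the right side is less than $\frac{2j}3(|A|+|A^+|)$. Thus $|A^+|>2|A|$. By iteration, the neighborhood $A_t$ of radius $t\ge1$ satisfies
$$|A_t|>\min\{2^t|A|,\ 2^{2j/3}\}. \tag{7}$$

Now order the cells so that $w_1\le\dots\le w_n$. Fix $1\le j\le n$, and put
$$t=\rho+1,\qquad\Lambda=2^{tw_j+\rho/2}.$$
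Translate all the values $\mu(\xi)$ by one uniformly random vector of $[0,2c\Lambda)^c$. Retain a codeword if each coordinate of its value, reduced modulo $2c\Lambda$, lies in $(\Lambda,2c\Lambda)$. Each codeword is retained with probability $(1-\frac1{2c})^c\ge\frac12$. Fix a translation that retains at least half of them.

The retained values lie in open boxes, and values in different boxes are more than $\Lambda$ apart. Each box contains at most $(2c\Lambda)^c$ values, because the values are 1-separated.

Partition the retained codewords according to their box and their last $n-j$ bits. Each class lies in a $j$-dimensional subcube. Within its subcube, take the neighborhood of radius $t$ of each class. These neighborhoods are disjoint by Lemma 2, since at most $t$ flips among the first $j$ cells have weight at most $tw_j$.

Suppose that $2^t(2c\Lambda)^c\le2^{2j/3}$. By (7), the neighborhoods would then contain more than $2^t|\mathcal C|/2\ge2^n$ words in total, which is impossible. Therefore
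$$t+c\big(\log(2c)+tw_j+\rho/2\big)>2j/3 .$$
This gives $w_j\ge\frac{2j}{3c(\rho+1)}-\kappa$. Summing over $j$ proves (4). $\blacksquare$

### B. A strict gain from one spare cell

Let $m=\lfloor B/2\rfloor$. Store the lowest $B-m$ digits of each component uncoded, with nominal weights equal to their positions. The remaining digits form a point of $\mathcal Q_m$, which we store in $n'=cm+1$ cells.

Apply Lemma 3 in $\{0,1\}^{n'}$ with $s=\lfloor0.45n'\rfloor$ and $d=2$. Ratios of consecutive binomial coefficients near $s$ tend to $9/11$, so $V(s)/V(s+2)\to(9/11)^2>1/2$. The binary entropy of $0.45$ is below $0.993$. For large $B$, there is thus a code of size $2^{cm}$ whose 2-components have at most $2^{0.995cm}$ elements.

List this code component by component. Within each component, use the lexicographic order with the last cell most significant. Match the list with the Hilbert ordering of $\mathcal Q_m$, and give coded cell $i$ the nominal weight
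$$\bar w_i=B-m+\min\{i/c,\ 0.995m\}.$$
The decoder accepts a codeword unchanged. Otherwise it flips the cell of least index that produces a codeword. If no such cell exists, it returns any point of $\mathcal Q_m$.

Suppose that cell $i$ is the only coded cell to flip. The decoded and stored codewords then belong to the same component and agree beyond cell $i$. They lie in an interval of at most $\min\{2^i,2^{0.995cm}\}$ codewords. By (2), the high digits contribute an error of at most $4\cdot2^{\bar w_i}$. Two or more coded flips have nominal weight at least $2(B-m)\ge B$, so the trivial error bound suffices for them. The low digits contribute at most $2\cdot2^{\bar w(z)}$ under any pattern $z$.

Lemma 1 applies and gives
$$W=\frac c2\big(B^2-(0.005m)^2\big)+O(B\log B).$$
The limiting ratio to $cB^2/2$ is strictly less than one. $\blacksquare$

### C. Proof of Theorem 2(a)

Let $\mathcal C$ be the linear code of a feasible scheme, with codimension $\rho\le r$. Order the cells so that $w_1\le\dots\le w_n$.

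*Codewords built from light patterns span a small space.* For $\lambda\ge0$, let $U_\lambda$ be the span of the codewords of the form $z\oplus z'$ with $w(z),w(z')\le\lambda$. By Lemma 2, adding one such generator to any codeword moves its value by at most $2^{\lambda+\rho/2}$.

Each element of $U_\lambda$ is a sum of at most $n$ generators. All values in $\mu(U_\lambda)$ therefore lie within $n2^{\lambda+\rho/2}$ of $\mu(0)$. Since they are 1-separated,
$$\dim U_\lambda\le c\big(\lambda+\rho/2+\log(3n)\big). \tag{8}$$
Let $J_\lambda$ be the set of last nonzero positions of the nonzero vectors in $U_\lambda$. These sets increase with $\lambda$, and Gaussian elimination gives $|J_\lambda|=\dim U_\lambda$.

*Selection of cells.* Put $m=\lfloor2^{r/(t+1)}\rfloor+1$. By hypothesis, $m=o(B)$. We scan the cells in order and place the selected ones in consecutive groups of size $m$. The threshold $\theta_l$ of a completed group is the weight of its last cell. Let $S_i$ be the sum of the thresholds of the groups completed before cell $i$. We select cell $i$ exactly when
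$$i\notin J_{S_i+w_i}.$$

We claim that at most $t$ groups are completed. Otherwise, form all patterns with one cell from each of the first $t+1$ groups. There are $m^{t+1}>2^\rho$ of them, so two distinct patterns $z,z'$ lie in the same coset of $\mathcal C$.

Let $i$ be the last position of $z\oplus z'$. Delete the common cells that belong to groups after that of $i$. Each remaining pattern has one cell in every earlier group, and one cell of index at most $i$ in the group of $i$. Both thus have weight at most $S_i+w_i$. This gives $i\in J_{S_i+w_i}$, contradicting the selection of $i$, and proves the claim.

At most $(t+1)m$ cells are therefore selected. Since $S_i+w_i$ is nondecreasing, every unselected cell up to $i$ belongs to $J_{S_i+w_i}$. By (8),
$$i\le i_0+c(S_i+w_i),\qquad i_0=(t+1)m+c\big(\rho/2+\log(3n)\big)=o(B). \tag{9}$$

*Summation of the energies.* Let $L=(n-i_0)/c\ge B-o(B)$. For $u\ge0$, apply (9) to the last cell of weight at most $u$. This gives
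$$\#\{i:w_i>u\}\ge c\Big(L-u-\sum_{l:\,\theta_l\le u}\theta_l\Big),$$
which also holds when there is no such cell. The integral of the left side over $u\ge0$ is $W$.

Integrate only up to $u_0=2L/(t+2)$. There are at most $t$ thresholds, and each satisfies $\theta_l\max\{u_0-\theta_l,0\}\le u_0^2/4$. Hence
$$W\ge c\Big(Lu_0-\frac{u_0^2}2-\frac{t\,u_0^2}4\Big)=\frac{cL^2}{t+2}.$$
Dividing by $cB^2/2$ completes the proof. $\blacksquare$
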